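# Minimax Regret for Noiseless Parallel Gaussian Process Bandit Optimization in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the regret of noiseless parallel Gaussian process (GP) bandit optimization depends jointly on the number of evaluations $T$, the number of pending evaluations $Q$, and the dimension $d$. The kernel is the squared exponential (SE) kernel, the domain is a cube whose diameter is a constant number of lengthscales, and $T$ is polynomial in $d$. In this regime, GP batched Thompson sampling (GP-BTS) and all deterministic algorithms have linear regret. We prove that the minimax cumulative regret is
$$Q+d+\min\{T^{3/4},\sqrt{dT}\},$$
up to constants when $T\ge d^2$ and up to a factor $T^{o(1)}$ otherwise. Thus the dimension, like the delay, can be confined to an additive term, with no structural assumption on the objective. We also find the minimax simple regret. A single batch is optimal when $T\ge d^2$, but is polynomially suboptimal when $T=d^{\alpha}$ with $1<\alpha<2$.

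## 1 Introduction

GP bandit methods optimize an expensive black-box function under the assumption that it has bounded norm in a reproducing kernel Hilbert space (RKHS). When the function is a deterministic simulator, evaluations are noiseless and many can run at once. The basic questions are how many evaluations are needed and how much is lost by making them in parallel.

Takeno and Iwazaki (2026) proved that GP-BTS has cumulative regret $O(Q\ln^{1/2}T)$ for the SE kernel with noiseless feedback. They asked for the optimal dependence on $Q$. They also asked whether the simple regret of a parallel method can improve on that of $T/Q$ sequential evaluations. Their bound, like its sequential predecessors, treats $d$ as a constant. We show that its hidden factor must grow faster than every polynomial in $d$. Such bounds therefore give no information when the budget is polynomial in the number of parameters.

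We answer both questions for the SE kernel with the dimension taken into account. Our contributions are as follows.

- We give algorithms with cumulative regret $O(Q+\sqrt{dT})$ and $\widetilde O(Q+d)+T^{3/4+o(1)}$ (Theorem 4.3). The second solves the global problem in a random sketch whose size does not depend on $d$. It then lifts the solution to the cube using a few gradients.
- We prove matching lower bounds for all randomized algorithms, including fully sequential ones (Theorem 4.5 and Table 1).
- We locate the budget $T\asymp d^2$ at which complete parallelization becomes free for simple regret. Below it, one batch is suboptimal, but $O(\sqrt{\ln T})$ batches attain the sequential exponent (Table 2).

**Table 1.** Worst-case cumulative regret for $Q\le T$ and any fixed $\kappa$.

| | $d\le T\le d^2$ | $d^2\le T\le d^\kappa$ |
|---|---|---|
| GP-BTS; any deterministic method | $\Theta(T)$ | $\Theta(T)$ |
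| Upper bound (ours) | $\widetilde O(Q+d)+T^{3/4+o(1)}$ | $O(Q+\sqrt{dT})$ |
| Lower bound (ours) | $\Omega(Q+d+T^{3/4})$ | $\Omega(Q+\sqrt{dT})$ |

**Table 2.** Minimax simple regret.

| | $Cd\ln^{10}T\le T\le d^2$ | $d^2\le T\le d^\kappa$ |
|---|---|---|
| One batch ($Q\ge T-1$) | $\Theta(\sqrt{d/T})$ | $\Theta(\sqrt{d/T})$ |
| $0\le Q\le cT/\sqrt{\ln T}$ | $T^{-1/4+o(1)}$ | $\Theta(\sqrt{d/T})$ |

### 1.1 Related work

**Parallel GP bandits.** Desautels et al. (2014) and Kandasamy et al. (2018) analyzed parallel upper confidence bound (UCB) and Thompson sampling methods. Takeno and Iwazaki (2026) made the cost of $Q$ additive in the noisy setting without an initialization phase. Ma et al. (2026) studied the optimal number of batches under noise.

**GP bandits with noiseless feedback.** For fixed $d$, the rates are well understood. See Bull (2011), the open problem of Vakili (2022), and the recent analyses of GP-UCB (Iwazaki, 2025; Liu, 2027) and Thompson sampling (Wang et al., 2026). These rates do not give polynomial dependence on $d$.

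**High dimension.** Existing guarantees usually assume a low effective dimension (Wang et al., 2016) or additivity (Kandasamy et al., 2015). We only scale the lengthscale with the diameter of the domain, as Hvarfner et al. (2024) recommend on empirical grounds. Kunsch (2018) showed that randomization makes uniform approximation tractable in certain periodic RKHSs, but his method uses arbitrary linear functionals. Ours use function values.

**Sketching.** Swartworth and Woodruff (2023) estimate the eigenvalues of a matrix of unit Frobenius norm to accuracy $\varepsilon$ from $O(\varepsilon^{-4})$ linear measurements. Alon et al. (2003) estimate the value of dense constraint satisfaction problems by sampling coordinates. Algorithm 2 draws on both ideas, but it must handle all polynomial degrees and return a point. We also use median-of-means estimation (Lugosi and Mendelson, 2019) and the orthogonality of complex Gaussian monomials, which Andoni et al. (2014) applied to learning polynomials.

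**Regret lower bound.** Iwazaki (2026) studied dimension-dependent logarithmic factors for the noisy SE problem. Our argument is closer to the query lower bounds for spiked matrices of Simchowitz et al. (2018) and Kacham and Woodruff (2023). These bound the number of matrix–vector products or adaptive rounds, whereas we must allow unlimited rounds. We combine truncated likelihood ratios with the low-overlap second moment of Bandeira et al. (2022) and a tilting argument in the spirit of Eldan (2020).

## 2 Preliminaries

### 2.1 Problem statement

We maximize an unknown function $f$ over $\mathcal X=[-d^{-1/2},d^{-1/2}]^d$, which lies in the Euclidean unit ball. The query $x_t$ is chosen with knowledge of the exact values $f(x_1),\dots,f(x_{t-Q-1})$. A recommendation $\hat x_T$ is made after all $T$ values arrive. Thus $Q=0$ is the sequential problem, and $Q\ge T-1$ means a single batch.

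**Regret.** With $f^*=\max_{\mathcal X}f$, let
$$R_T=\sum_{t=1}^T\bigl(f^*-f(x_t)\bigr),\qquad r_T=f^*-f(\hat x_T).$$
We write $R^*(d,T,Q)$ and $r^*(d,T,Q)$ for the infima, over randomized algorithms, of $\sup_f\mathbb E R_T$ and $\sup_f\mathbb E r_T$. Only evaluations are counted; computation is unrestricted.

### 2.2 Regularity assumptions

**Assumption 2.1.** The kernel is $k(x,x')=\exp(-|x-x'|^2/2\ell^2)$ for a fixed $\ell>0$, and $\|f\|_{\mathcal H_k}\le1$.

Equivalently, the domain is $[0,1]^d$ and the lengthscale is $\ell\sqrt d/2$. A norm bound $B$ multiplies all regrets by $B$. Constants may depend on $\ell$ and, in the lower bounds, on $\kappa$. They never depend on $d$, $T$ or $Q$.

### 2.3 Tensor expansion

For a symmetric tensor $A$, let $A[u^j]$ denote its contraction with $j$ copies of $u$. Put $\omega(u)=e^{-|u|^2/2\ell^2}$ and $\omega_1=e^{-1/2\ell^2}$. The function $f$ extends to $\mathbb R^d$ with the same norm. By the description of the SE RKHS (Steinwart et al., 2006), every center $x_0$ has symmetric tensors $A_p$ of order $p$ such that
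$$f(x_0+u)=\omega(u)\sum_{p\ge0}A_p[u^p],\qquad \|f\|_{\mathcal H_k}^2=\sum_{p\ge0}p!\,\ell^{2p}\|A_p\|_F^2.\tag{1}$$
A *complex Gaussian vector* is $\zeta=w+i\xi$ with independent $w,\xi\sim\mathcal N(0,I)$. We write $H_p$ for the monic Hermite polynomials orthogonal under $\mathcal N(0,1)$.

## 3 Sketching methods

### 3.1 Algorithms

Both algorithms receive a budget $N$ and an *anchor* $x_0$ in the interior of $\mathcal X$. Quantities such as $A_p[\zeta^p]$ depend only on the restriction of $f$ to a subspace of constant dimension. They can therefore be computed from a few evaluations arbitrarily close to the anchor (Lemma A.1). This is why exploration costs little regret.

**Algorithm 1 (one batch).** Use expansion (1) around $x_0$.

1. For each $p\ge0$, compute $A_p[\zeta^p]$ at $n_p=\lfloor N/(2^{p+1}(p+1)^2)\rfloor$ independent complex Gaussian vectors $\zeta=w+i\xi$.
2. Apply the estimator of Lemma A.3 to the functions $Y(u)=\operatorname{Re}A_p[\zeta^p]\,H_p(\langle w,u\rangle)/p!$. Call the result $\hat g_p$.
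3. Return a maximizer over $\mathcal X$ of $\omega(x-x_0)\sum_p\hat g_p(x-x_0)$.

For the second algorithm, use expansion (1) around $0$, and set
$$D=\Bigl\lceil\frac{\ln N}{\ln\ln N}\Bigr\rceil,\qquad m=\Bigl\lfloor\frac{\sqrt N}{\ln^5N}\Bigr\rfloor,\qquad F(x)=\sum_{p\le D}A_p[x^p].$$

Let $W$ be the matrix with rows $m^{-1/2}\operatorname{Re}A_p[\zeta_j^{p-1}]$ for $1\le p\le D$ and $1\le j\le m$, where the $\zeta_j$ are independent complex Gaussian vectors. The vector $Wx$ nearly determines $F(x)$. The matrix $W$ is never computed in full.

Let $S\in\mathbb R^{d\times m}$ and $\xi\in\mathbb R^d$ have independent $\mathcal N(0,1/m)$ entries. For $y\in\mathbb R^m$, define
$$\zeta(y)=Sy+i|y|\xi,\qquad \widetilde F(y)=\mathbb E_\xi F(\zeta(y)).$$
Odd powers of $\xi$ average to zero, so $\widetilde F$ is a real polynomial. The imaginary term cancels the traces of the $A_p$, which can grow with $d$.

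To handle the factor $\omega$, we make the squared norm a separate variable $s$. Given an estimate $\widehat F$ of $\widetilde F$, define
$$\mathcal Z=\{(x,s):x\in\mathcal X,\ |x|^2\le s\le1\},\quad \bar f(x,s)=e^{-s/2\ell^2}F(x),\quad U(x,s)=(Wx,s),$$
$$\mathcal Y=\{(y,s):|y|\le1,\ 0\le s\le1\},\quad \hat f(y,s)=e^{-s/2\ell^2}\widehat F(y),\quad V(y,s)=(WSy,s).$$
The parameters $\Lambda$ and $\gamma$ below depend only on $N$ and $\ell$, and are fixed in Appendix B.2.

**Algorithm 2 (sketch and lift).**

1. Compute $WS$, and estimate $\widetilde F$ by a polynomial $\widehat F$ from $m^2$ samples. Set $c=0$ and $\rho=1$.
2. Repeat the following stage $J=\lceil\sqrt{\ln N}\rceil$ times, with $\pi(x,s)=\gamma|x-c|^2/\rho^2$.
   - From $m$ fresh random columns of $W$, form an estimate $\hat h$ of $h(\beta)=\max_{z\in\mathcal Z}\{\langle\beta,Uz\rangle-\pi(z)\}$.
   - Put $\widehat\Psi(\theta)=\max_{|\beta|\le2\Lambda}\{\langle\beta,V\theta\rangle-\hat h(\beta)\}$. Find a maximizer $\theta=(y,s_\theta)$ of $\hat f-\widehat\Psi$ over $\mathcal Y$.
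   - With a fresh $\xi$, compute $\hat g=e^{-s_\theta/2\ell^2}\bigl(\operatorname{Re}\nabla F(\zeta(y)),\,-\widehat F(y)/2\ell^2\bigr)$.
   - Replace $c$ by the $x$-component of a maximizer of $\langle\hat g,z\rangle-\pi(z)$ over $\mathcal Z$. Replace $\rho$ by $\rho e^{-\sqrt{\ln N}}$.
3. Draw a vertex $\sigma$ of $\mathcal X$ with independent coordinates and mean $c$. Return a point of the segment $[c,\sigma]$ with squared norm $\max\{s_\theta,|c|^2\}$.

### 3.2 Regret of existing methods

The next proposition shows that a sharper analysis of the standard methods could not give our rates. It also shows that noiseless feedback is essential.

**Proposition 3.1.** *Fix $\kappa\ge1$. Let $d$ be sufficiently large and $d\le T\le d^\kappa$. For every $Q$, each of the following has $\sup_f\mathbb ER_T\ge cT$:*

1. *every deterministic algorithm, including GP-UCB and its batched version;*
2. *GP-BTS with the noiseless parameters of Takeno and Iwazaki (2026);*
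3. *every algorithm, if the observations carry independent Gaussian noise of standard deviation at least $d^{-\kappa}$.*

The proof is in Appendix B.6.

## 4 Regret analysis

### 4.1 Upper bounds

**Lemma 4.1.** *Algorithm 1 makes at most $N$ evaluations in one batch, all arbitrarily close to the anchor. Its expected simple regret is at most $C\sqrt{d/N}$.*

**Lemma 4.2.** *Let $N$ be sufficiently large and $\sqrt N\le d\le N/\ln^{10}N$. Run $\lceil\log_2N\rceil$ independent copies of Algorithm 2 in parallel, evaluate their outputs, and keep the best. This takes at most $N$ evaluations in $O(\sqrt{\ln N})$ batches. All but the last $\lceil\log_2N\rceil$ evaluations are arbitrarily close to the anchor. The expected simple regret is at most $N^{-1/4+o(1)}$, uniformly in $d$.*

These lemmas are proved in Appendices B.1 and B.2.

The main difficulty in Lemma 4.2 is the lifting. To accuracy $\varepsilon$, the objective depends on about $\varepsilon^{-2}$ unknown directions, and computing them would cost $d\varepsilon^{-2}$ evaluations. Algorithm 2 uses instead the fact that a penalized maximizer is determined by the gradient at that point. One approximate gradient locates the maximizer only coarsely. However, each stage shrinks the radius by a large factor and loses very little objective value.

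Running the algorithms in epochs of doubling length gives the following theorem, proved in Appendix B.3.

**Theorem 4.3.** *Under Assumption 2.1, for all $d$, $Q$ and $T\ge2$,*
$$R^*(d,T,Q)\le\min\Bigl\{C\bigl(Q+\sqrt{dT}\bigr),\ C(Q+d)\ln^{10}T+T^{3/4+o(1)}\Bigr\},\qquad r^*(d,T,Q)\le C\sqrt{d/T}.$$
*If $T\ge Cd\ln^{10}T$ and $Q\le cT/\sqrt{\ln T}$, then also $r^*(d,T,Q)\le T^{-1/4+o(1)}$. The $o(1)$ terms tend to zero as $T\to\infty$, uniformly in $d$ and $Q$.*

### 4.2 Lower bounds

We hide a sparse rank-one spike in one of $K$ Gaussian matrices. The spike is too weak for power iteration to find, yet it dominates the noise among sparse vectors.

Let $\mathcal V\subset\mathbb R^m$ consist of the vectors with exactly $s=\varrho m$ nonzero entries, each equal to $\pm s^{-1/2}$. Let
$$\Theta=G+\lambda\phi\in\mathbb R^m\otimes\mathbb R^m\otimes\mathbb R^K,\qquad \phi=v_1\otimes v_2\otimes e_y,\qquad\lambda=\sqrt m/4.$$
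Here $G$ is standard Gaussian, $v_1,v_2\in\mathcal V$ and $y\in[K]$ are uniform, and all are independent.

**Lemma 4.4.** *Fix $\varrho,a\in(0,1)$ and $p\ge1$. There is $c_1>0$ such that the following holds for large $m$, $K\le m^p$ and $T\le c_1Km^2$. If an algorithm adaptively observes $\langle\Theta,u_1\rangle,\dots,\langle\Theta,u_T\rangle$, and $P_T$ is the orthogonal projection onto the span of the $u_t$, then*
$$\Pr\bigl(|P_T\phi|^2>a\bigr)\le1/4.$$

The proof is in Appendix B.4. A quadratic penalty enforces sparsity on the cube, which turns this lemma into a regret bound (Appendix B.5).

**Theorem 4.5.** *Fix $\kappa\ge1$. Let $d$ be sufficiently large, $d\le T\le d^\kappa$ and $0\le Q\le T$. Under Assumption 2.1,*
$$R^*(d,T,Q)\ge c\bigl(Q+d+\min\{T^{3/4},\sqrt{dT}\}\bigr),\qquad r^*(d,T,Q)\ge c\min\{T^{-1/4},\sqrt{d/T}\}.$$
*If $Q\ge T-1$, then $r^*(d,T,Q)\ge c\sqrt{d/T}$.*

## 5 Conclusion and future work

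For the SE kernel and polynomial budgets, the delay and the dimension each contribute an essentially linear additive term to the minimax regret. The remaining term is $\min\{T^{3/4},\sqrt{dT}\}$.

**Discussion and future work.**

- **Precision and computation.** The algorithms extract derivatives from exact values and solve nonconvex problems. They establish the evaluation complexity and are not proposed as practical methods.
- **Remaining factors.** For $T<d^2$, the bounds differ by $T^{o(1)}$. We do not know whether a constant number of batches attains the exponent $1/4$.
- **Other kernels and lengthscales.** Our constants deteriorate rapidly as $\ell\to0$, and the proofs use analyticity. Short lengthscales and Matérn kernels are not covered.

## A Auxiliary lemmas

**Lemma A.1.** *Let $x_0$ be an interior point of $\mathcal X$. The following use only evaluations arbitrarily close to $x_0$, with errors uniform in $f$.*

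1. *For the expansion around $x_0$, $A_p[\zeta^p]$ can be computed to any prescribed accuracy from $(p+1)^2$ evaluations.*
2. *For the expansion around $0$ and vectors $\zeta\in\mathbb C^d$, $u\in\mathbb R^d$ of norm at most $N$, all $A_p[\zeta^p]$ and $\langle A_p[\zeta^{p-1}],u\rangle$ with $p\le D$ can be computed to accuracy $e^{-c\ln^2N}$ from $O(\ln^8N)$ evaluations, for large $N$.*

*Proof.* Let $E$ be a subspace of dimension $j$. Finite differences on a grid of $(n+1)^j$ points in $x_0+E$ converge to all derivatives along $E$ of order at most $n$ as the spacing tends to zero. The convergence is uniform in $f$ by (1). For part 1, take $E=\operatorname{span}(\operatorname{Re}\zeta,\operatorname{Im}\zeta)$ and $n=p$.

For part 2, add $u$ and $x_0$ to this span and take $n=\lceil\ln^2N\rceil$. By (1), the entire extension of $f/\omega$ is bounded by $C$ on the complex ball of radius 5. By Cauchy's estimates, its Taylor polynomial of degree $n$ at $x_0$ approximates it within $C2^{-n}$ on the complex unit ball of $E$. The same bound holds for each homogeneous component at $0$. Homogeneity and Cauchy's estimates bound the required errors by $C2^{-n}(2N)^D$. ∎

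**Lemma A.2.** *For a complex Gaussian vector $\zeta$, a symmetric tensor $A$ of order $p$, and $j\le p$,*
$$\mathbb E\|A[\zeta^j]\|_F^2=2^jj!\,\|A\|_F^2,\qquad \|A[\zeta^p]\|_{L^4}\le2^p\sqrt{p!}\,\|A\|_F.$$
*Moreover, $\|H_p\|_{L^4}\le3^{p/2}\sqrt{p!}$. For $w\sim\mathcal N(0,I)$, a unit vector $u$ and a polynomial $g$, we have $\mathbb E[g(w)H_p(\langle w,u\rangle)]=\mathbb E\,\partial_u^pg(w)$.*

*Proof.* The first identity follows from $\mathbb E\zeta^\alpha\bar\zeta^\beta=2^{|\alpha|}\alpha!\,\mathbf 1\{\alpha=\beta\}$. Applying it to the symmetrization of $A\otimes A$, and using $(2p)!\le4^p(p!)^2$, gives the second claim. The last two are Gaussian hypercontractivity (Janson, 1997) and integration by parts. ∎

**Lemma A.3.** *Let $g$ be a homogeneous polynomial of degree $p$ on $\mathbb R^{d'}$. Let $Y$ be a random function with $\mathbb EY(u)=g(u)$ and $\mathbb EY(u)^2\le\sigma^2$ for all unit $u$. From $n\ge0$ independent copies of $Y$, without knowing $\sigma$, one can compute a homogeneous polynomial $\hat g$ of degree $p$ with*
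$$\mathbb E\sup_{|u|\le1}|\hat g(u)-g(u)|\le C\sigma\sqrt{(p+1)d'/(n+1)}.$$

*Proof.* Put $L=6(p+1)d'$. If $n<L$, return $0$.

Otherwise take a $1/(2p)$-net of the sphere with at most $5^{pd'}$ points, or one point if $p=0$. Every homogeneous polynomial $h$ of degree $p$ satisfies $\sup|\nabla h|\le p\sup|h|$ on the unit ball (Kellogg, 1928). Hence $\sup|h|$ is at most twice its maximum on the net.

Split the copies into $L$ groups. Each group mean has standard deviation at most $\bar\sigma=\sigma\sqrt{2L/(n+1)}$. At a given point, the median of the means errs by more than $t\bar\sigma$ with probability at most $(2/t)^L$. Over the whole net, this probability is at most $(3/t)^L$. So the largest error on the net has expectation at most $6\bar\sigma$.

Let $\hat g$ be the best uniform fit to the medians on the net. Its error on the ball is at most four times that largest error. ∎

**Lemma A.4.** *Let $(r_j,\psi_j)$, $j\le m$, be i.i.d., where $r_j$ is a random vector and $\psi_j:\mathbb R^2\to\mathbb R$ is $2$-Lipschitz with $\psi_j(0)=0$. Then*
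$$\mathbb E\sup_{|b|^2+t^2\le R^2}\Bigl|\frac1m\sum_j\psi_j(\langle r_j,b\rangle,t)-\mathbb E\psi_1(\langle r_1,b\rangle,t)\Bigr|\le CR\sqrt{\frac{1+\mathbb E|r_1|^2}{m}}.$$

*Proof.* Both one-sided suprema are nonnegative, so we may bound them separately. Symmetrization and the vector contraction inequality (Maurer, 2016) bound each by
$$\frac{CR}m\,\mathbb E\Bigl(\Bigl|\sum_j\epsilon_jr_j\Bigr|+\Bigl|\sum_j\epsilon'_j\Bigr|\Bigr),$$
with independent signs $\epsilon_j,\epsilon_j'$. Jensen's inequality finishes the proof. ∎

## B Proof

### B.1 Proof for Lemma 4.1

By Lemma A.1, the number of evaluations is at most $\sum_pn_p(p+1)^2\le N$. The finite-difference errors can be made arbitrarily small, so we omit them.

By Lemma A.2, $\mathbb EY(u)=A_p[u^p]$ and $\|Y(u)\|_{L^2}\le4^p\|A_p\|_F$ for unit $u$. Since $|x-x_0|\le2$ on $\mathcal X$, Lemma A.3 and (1) bound the expected uniform error of the estimate of $f$ by
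$$C\sum_{p\ge0}\frac{(8/\ell)^p}{\sqrt{p!}}\sqrt{\frac{2^{p+1}(p+1)^3d}{N}}\le C\sqrt{d/N}.$$
The simple regret is at most twice the uniform error. ∎

### B.2 Proof for Lemma 4.2

Put $\varepsilon=m^{-1/2}=N^{-1/4+o(1)}$. The notation $O^*$ hides deterministic factors of size $N^{o(1)}$ that depend only on $N$ and $\ell$. By the choice of $D$, we have $|f-\omega F|\le N^{-1/2+o(1)}$ on $\mathcal X$, and
$$C^D=O^*(1),\qquad \max_{p\le D}\frac{(C\sqrt{\ln N})^p}{\sqrt{p!}}\le(C'\ln\ln N)^{D/2}=O^*(1).\tag{2}$$

We analyze one copy. Each bound in expectation is converted by Markov's inequality into a bound that fails with probability at most $1/\ln^2N$. There are $O(D+J)$ such bounds, so they all hold with probability $1-o(1)$.

**Step 1: $W$ controls the tensors.** Let $r=\operatorname{Re}A_p[\zeta^{p-1}]$ for a complex Gaussian $\zeta$. Lemma A.2 gives $\mathbb E|r|^2\le C^D$, and hence $\|W\|_F=O^*(1)$.

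For real $v$, we have $\langle r,v\rangle=\operatorname{Re}Z$ with $Z=(A_p[v])[\zeta^{p-1}]$. The variable $Z$ is real for $p=1$ and rotation invariant for $p\ge2$. Hölder's inequality $\mathbb E|Z|\ge\|Z\|_{L^2}^3/\|Z\|_{L^4}^2$ and Lemma A.2 give
$$\mathbb E|\langle r,v\rangle|\ge C^{-D}\sqrt{p!}\,\|A_p[v]\|_F.$$
The empirical mean of $|\langle r,v\rangle|$ over the $m$ samples is at most $|Wv|$. By Lemma A.4, simultaneously for all $v$ and $1\le p\le D$,
$$\sqrt{p!}\,\|A_p[v]\|_F=O^*(|Wv|+\varepsilon|v|).\tag{3}$$

**Step 2: every point has a representative in the sketch.** Condition on $W$. The matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) gives
$$\mathbb E\sup_{|b|\le1}\bigl||S^\top W^\top b|-|W^\top b|\bigr|\le C\varepsilon\|W\|_F.$$
The two terms are the support functions of the images of the unit balls under $WS$ and $W$. Therefore
$$\text{for every }|x|\le1\text{ there is }|y|\le1\text{ with }|W(Sy-x)|=O^*(\varepsilon).\tag{4}$$

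**Step 3: representatives have the right values and gradients.** We claim that, simultaneously for all $|x|,|y|\le1$,
$$\mathbb E_\xi|F(\zeta(y))-F(x)|+\mathbb E_\xi|\nabla F(\zeta(y))-\nabla F(x)|=O^*\bigl(|W(Sy-x)|+\varepsilon\bigr).\tag{5}$$

For $v\in\mathbb R^d$, define
$$\Gamma(v)=|Wv|+\sum_{1\le j\le p\le D}\sqrt{p!}\;\mathbb E_\xi\|A_p[(v+i\xi)^j]\|_F.$$
Let $v\sim\mathcal N(0,I/m)$. Since $j!(2/m)^j\le2/m$ for $1\le j\le D$, Lemma A.2 gives $\mathbb E\Gamma(v)=O^*(\varepsilon)$. The set $\mathcal G=\{\Gamma\le2\mathbb E\Gamma\}$ has Gaussian measure at least $1/2$.

For a fixed unit $y$, the vector $Sy$ has law $\mathcal N(0,I/m)$. Gaussian isoperimetry gives
$$\Pr\bigl(\operatorname{dist}(Sy,\mathcal G)>R\bigr)\le e^{-mR^2/2}.$$
Take $R=2\sqrt{\ln3N}$ and a union bound over a $1/N$-net of the sphere, which has at most $(3N)^m$ points. Also, $\|S\|\le N$ with probability $1-o(1)$. Consequently, for every $|y|\le1$,
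$$Sy=|y|v+b\qquad\text{for some }v\in\mathcal G\text{ and }|b|\le R+1.$$

Now $\zeta(y)=|y|(v+i\xi)+b$. Expand $A_p[\zeta(y)^p]$ and $A_p[\zeta(y)^{p-1}]$ binomially. Every term containing $v+i\xi$ is controlled by $\Gamma(v)$. By (2), replacing $\zeta(y)$ by $b$ therefore changes $F$ and $\nabla F$ by $O^*(\varepsilon)$ in expectation over $\xi$.

By telescoping, replacing $b$ by $x$ changes each by at most $\sum_pp^2(R+1)^p\|A_p[b-x]\|_F$. Since $|W(b-x)|\le|W(Sy-x)|+\Gamma(v)$, equations (2) and (3) prove (5).

**Step 4: learning the sketch.** For $w\sim\mathcal N(0,I_m)$ and a fresh $\xi$, put
$$Y(u)=\operatorname{Re}A_p[\zeta(w)^p]\,H_p(\langle w,u\rangle)/p!.$$
Given $S$, Lemma A.2 shows that $Y$ is unbiased on the sphere for the degree-$p$ component of $\widetilde F$. Its $L^2$ norm is at most
$$\sigma(S)=3^{p/2}(p!)^{-1/2}\,\|A_p[\zeta(w)^p]\|_{L^4(w,\xi)}.$$
Given $w$, the vector $\zeta(w)$ is $|w|/\sqrt m$ times a complex Gaussian vector. Also $\mathbb E(|w|^2/m)^{2p}\le(1+4p/m)^{2p}$. Hence $\mathbb E\sigma(S)\le C^p\|A_p\|_F$. Lemma A.3 with $m^2$ samples gives a polynomial $\widehat F$ of degree at most $D$ with
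$$\sup_{|y|\le1}|\widehat F(y)-\widetilde F(y)|=O^*(\varepsilon).$$

Together with (5), this fixes a number $1\le\Lambda=O^*(1)$ such that
$$|\hat f(\theta)-\bar f(z)|\le\Lambda\bigl(|V\theta-Uz|+\varepsilon\bigr)\qquad(\theta\in\mathcal Y,\ z\in\mathcal Z).\tag{6}$$

Call $\theta$ and $z$ *matched* if $|V\theta-Uz|=O^*(\varepsilon)$. By (4), every $z$ has a match. For two matched pairs $(\theta,z)$ and $(\theta',z')$, we also have
$$\langle\nabla\hat f(\theta),\theta'-\theta\rangle=\langle\nabla\bar f(z),z'-z\rangle+O^*(\varepsilon).\tag{7}$$
Indeed, $t\mapsto\widehat F(y+t(y'-y))-F(x+t(x'-x))$ is a polynomial of degree at most $D$ that is $O^*(\varepsilon)$ on $[0,1]$. By Markov's inequality for polynomials, its derivative is at most $2D^2$ times this bound. The product rule gives (7).

**Step 5: learning the constraint.** Consider a stage with center $c\in\mathcal X$. Let $W_j$ be the $j$th column of $W$, and write $\beta=(b,t)$. The maximization defining $h$ separates over coordinates:
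$$h(\beta)=\frac1d\sum_{j=1}^d\psi_j\bigl(\langle\sqrt d\,W_j,b\rangle,t\bigr),\qquad \psi_j(u,t)=\max_{\alpha^2\le\alpha'\le1}\Bigl\{u\alpha+t\alpha'-\frac\gamma{\rho^2}(\alpha-\sqrt d\,c_j)^2\Bigr\}.$$
Let $\hat h$ be the corresponding average over $m$ independent uniform indices. Each $\psi_j$ is $\sqrt2$-Lipschitz and vanishes at $0$. For a uniform index, $\mathbb E|\sqrt d\,W_j|^2=\|W\|_F^2$. Lemma A.4 gives $|\hat h-h|=O^*(\varepsilon)$ on $|\beta|\le2\Lambda$, *whatever the values of $\gamma$ and $\rho$*.

The function $\widehat\Psi$ is convex. By the minimax theorem, it is within $O^*(\varepsilon)$ of
$$\Psi(\theta)=\min_{z\in\mathcal Z}\bigl\{\pi(z)+2\Lambda|V\theta-Uz|\bigr\}.$$

**Step 6: one stage shrinks the radius.** Let $\theta$ be the point chosen by the algorithm, and let $z=(x,s)$ attain $\Psi(\theta)$. Compare $\theta$ with a match of a maximizer of $\bar f-\pi$, and then use (6):
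$$\max_{\mathcal Z}(\bar f-\pi)-O^*(\varepsilon)\le\hat f(\theta)-\Psi(\theta)\le\bar f(z)-\pi(z)-\Lambda|V\theta-Uz|+\Lambda\varepsilon.$$
Thus $\theta$ and $z$ are matched, and $z$ nearly maximizes $\bar f-\pi$. By (5) and Step 4, $|\hat g-\nabla\bar f(z)|=O^*(\varepsilon)$.

Take any $z'\in\mathcal Z$ and a match $\theta'$. Optimality of $\theta$ and convexity of $\widehat\Psi$ give
$$\langle\nabla\hat f(\theta),\theta'-\theta\rangle\le\widehat\Psi(\theta')-\widehat\Psi(\theta)\le\pi(z')-\pi(z)+O^*(\varepsilon).$$
By (7), there is a deterministic $\eta=O^*(\varepsilon)$, independent of $\gamma$ and $\rho$, such that
$$\bar f(z)-\pi(z)\ge\max_{\mathcal Z}(\bar f-\pi)-\eta,\qquad \langle\hat g,z\rangle-\pi(z)\ge\max_{z'\in\mathcal Z}\{\langle\hat g,z'\rangle-\pi(z')\}-\eta.\tag{8}$$

Set $\gamma=\eta e^{2\sqrt{\ln N}}=O^*(\varepsilon)$, and let $c^+$ be the next center. Since $\mathcal Z$ is convex and $\pi$ is quadratic, the second inequality in (8) gives $\gamma|x-c^+|^2/\rho^2\le\eta$. That is,
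$$|x-c^+|\le\rho e^{-\sqrt{\ln N}}.$$

Suppose some point of $\mathcal Z$ has value at least $\mu$ and $x$-component within $\rho$ of $c$. Its penalty is at most $\gamma$, so the first inequality in (8) gives $\bar f(z)\ge\mu-\gamma-\eta$. Initially this supposition holds with $\mu=f^*-\varepsilon$. By induction, after the last stage,
$$\bar f(z)\ge f^*-O^*(\varepsilon),\qquad |x-c|\le1/N,\qquad |s-s_\theta|=O^*(\varepsilon).$$

**Step 7: rounding and counting.** The output $\hat x$ exists because $|\sigma|=1$, and it satisfies $|\hat x|^2=s+O^*(\varepsilon)$. The coordinates of $\sigma-c$ are independent and centered, with variance at most $1/d$. Hence
$$\mathbb E|F(\hat x)-F(c)|\le\sum_pp\,\mathbb E\|A_p[\sigma-c]\|_F\le C/\sqrt d\le CN^{-1/4}.$$
So one copy has regret $O^*(\varepsilon)$ with probability at least $1/2$. All copies fail with probability at most $1/N$.

Each entry of $WS$ or $W$, each sample in Step 4, and each gradient coordinate is given by one application of Lemma A.1(2). The vectors involved have norm at most $N$ with probability $1-o(1)$. The numerical errors change the error bounds for $\widehat F$, $\widehat\Psi$ and $\hat g$ by at most $N^{O(D)}e^{-c\ln^2N}=o(\varepsilon)$. They leave $\widehat F$ a polynomial and $\widehat\Psi$ convex, so the argument is unaffected.

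In total, all copies use $O(J(m^2+d)\ln^9N)\le N$ evaluations, in at most $2J+2$ batches. ∎

### B.3 Proof for Theorem 4.3

Use Algorithm 1 whenever $d\le\sqrt N$. The conclusion of Lemma 4.2 then holds for all $d\le N/\ln^{10}N$. After each batch, query the anchor $Q$ times while the results arrive. The simple regret bounds follow by taking $N=T$ and $N=\lfloor T/2\rfloor$, respectively.

For cumulative regret, run epochs with budgets $N_j=2^jN_0$. The anchor of an epoch is the previous output, moved slightly into the interior. Since $f$ is $1/\ell$-Lipschitz, all displacements together can be made to cost $O(1)$.

With Algorithm 1, take $N_0=Q+1$. Epoch $j$ has length at most $2N_j$, so
$$\mathbb ER_T\le CN_0+C\sum_{j\ge1:\,N_{j-1}\le T}N_j\sqrt{d/N_{j-1}}\le C(Q+\sqrt{dT}).$$

With Algorithm 2, take $N_0=\lceil(Q+d)\ln^{10}T\rceil$. For large $T$, epoch $j$ again has length at most $2N_j$. The evaluations of the candidate outputs cost $O(\ln^2T)$ in total. The remaining cost is at most
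$$CN_0+C\sum_{j\ge1:\,N_{j-1}\le T}N_jN_{j-1}^{-1/4+o(1)}\le CN_0+T^{3/4+o(1)}.$$
An epoch with $N_j>T$ simply queries its anchor. ∎

### B.4 Proof for Lemma 4.4

We may assume that $a\le\varrho^2$, that the algorithm is deterministic, and that its queries are orthonormal. Let $\mathbb E_0$ denote expectation under $\Theta=G$.

Fix $y$, and let $B_t$ be the compression of $P_t$ to the block $\mathbb R^m\otimes\mathbb R^m\otimes e_y$. Halt the algorithm just before a query that would make $\operatorname{tr}B_t>T_0:=c_0m^2$, and keep $P_t$ constant afterwards. The constant $c_0$ is chosen below.

For $v=(v_1,v_2)$, define
$$\tau_t(v)=|P_t\phi|^2,\qquad L_t(v)=e^{\lambda\langle P_t\Theta,\phi\rangle-\lambda^2\tau_t(v)/2},\qquad \bar L_t(v)=L_t(v)\mathbf 1\{\tau_t(v)\le a\}.$$
Here $L_t(v)$ is the likelihood ratio of the first $t$ answers.

Let $v'$ be an independent copy of $v$, with spike $\phi'$. Put
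$$q_i=\langle v_i,v_i'\rangle,\qquad q=q_1q_2,\qquad C_t=\langle P_t\phi,\phi'\rangle.$$
The likelihood ratio for the shift $\lambda(\phi+\phi')$ has mean one, so
$$\mathbb E_0\bigl[L_t(v)L_t(v')e^{-\lambda^2C_t}\bigr]=1.\tag{9}$$

The size of the intersection of two supports is hypergeometric. Comparison with sampling with replacement (Hoeffding, 1963) gives, for $|\theta|\le s$,
$$\mathbb Ee^{\theta q_i}\le\bigl(1+\varrho(\cosh(\theta/s)-1)\bigr)^s\le e^{\theta^2/m}.$$
Hence $\Pr(|q_i|>u)\le2e^{-mu^2/4}$ for $0\le u\le\varrho$.

**Step 1: a second moment bound that survives adaptivity.** Put $b=a/36$. For $0\le\theta\le bm/8$ and $w=e^{\theta(q_1+q_2)}$, we claim that
$$\mathbb E_0\mathbb E_{v,v'}\bigl[\bar L_t(v)\bar L_t(v')\,w\bigr]\le2e^{4\theta^2/m}.\tag{10}$$

Let $\bar q=q\,\mathbf 1\{|q_1|,|q_2|\le\varrho\}$. The inequality $1+u\le e^u$ gives
$$1\le e^{\lambda^2(\bar q-C_t)}-\lambda^2(q-C_t)+\lambda^2(q-\bar q).$$
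Multiply by $\bar L_t(v)\bar L_t(v')w$ and integrate the three terms.

- By (9), the first contributes at most $\mathbb E[we^{\lambda^2\bar q}]$. The tail bound gives $\mathbb E\exp(\lambda^2q_i^2\mathbf 1\{|q_i|\le\varrho\})\le5/3$. Since $2|q|\le q_1^2+q_2^2$, the Cauchy–Schwarz inequality bounds the contribution by $\frac53e^{4\theta^2/m}$.
- The second is nonpositive for every transcript. Indeed, $q-C_t=\langle(I-P_t)\phi,\phi'\rangle$ and $w$ are positive semidefinite kernels in $(v,v')$, and so is their product.
- On the support of $\bar L_t(v)\bar L_t(v')$, we have $C_t\le a$. By (9), the third contributes at most $4\lambda^2e^{2\theta+\lambda^2a-m\varrho^2/4}=o(1)$.

This proves (10).

**Step 2: a small subspace captures only overlapping spikes.** Put $M=b^2m/128$. Let $0\preceq B\preceq I$ with $\operatorname{tr}B\le T_0$. Let $\nu$ be a finite positive measure, of mass $|\nu|$, supported on $\{v:\langle\phi,B\phi\rangle>a\}$. We claim that for $\theta\ge0$,
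$$\iint e^{\theta(q_1+q_2)}\,d\nu\,d\nu\ge|\nu|^2e^{\theta b-4M}.\tag{11}$$

Assume $|\nu|=1$. Choose $z=(z_1,z_2)\in\mathbb R^{2m}$ to maximize
$$\ln\int e^{M\langle z,v\rangle}d\nu-M|z|^2/2,$$
and let $\tilde\nu$ be the probability measure proportional to $e^{M\langle z,v\rangle}\nu$. By stationarity, $\tilde\nu$ has mean $z$, so $|z_i|\le1$. Comparison with $z=0$ gives $d\tilde\nu/d\nu\le e^{2M}$. Comparison with $z+u/M$ gives
$$\int e^{\langle u,v-z\rangle}d\tilde\nu\le e^{|u|^2/2M}\qquad\text{for all }u.$$

Put $\tilde\phi=(v_1-z_1)\otimes(v_2-z_2)$. Since $|v_i'-z_i|\le2$, this sub-Gaussian bound gives $\mathbb E\langle v_i-z_i,v_i'-z_i\rangle^4\le C/M^2$ under $\tilde\nu\otimes\tilde\nu$. Therefore
$$\mathbb E_{\tilde\nu}\langle\tilde\phi,B\tilde\phi\rangle\le\|B\|_F\bigl(\mathbb E\langle\tilde\phi,\tilde\phi'\rangle^2\bigr)^{1/2}\le C\sqrt{T_0}/M\le a/4,$$
where the last inequality fixes $c_0$.

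Thus some point of the support has $|B^{1/2}\tilde\phi|\le\sqrt a/2$, while $|B^{1/2}\phi|>\sqrt a$. Since $|\phi-\tilde\phi|\le3|z|$, we get $|z|^2\ge b$. Under $\tilde\nu\otimes\tilde\nu$, the mean of $q_1+q_2$ is $|z|^2$. Jensen's inequality and the density bound prove (11).

**Step 3: the threshold is rarely crossed.** The operator $B_{t+1}$ is determined by the first $t$ answers. In the planted model, the probability that $\tau$ first exceeds $a$ at step $t+1$ is therefore $\mathbb E_0|\nu_t|$. Here $\nu_t$ has density $\bar L_t(v)\mathbf 1\{\tau_{t+1}(v)>a\}$ with respect to the prior. Equations (10) and (11) with $\theta=bm/8$ give
$$(\mathbb E_0|\nu_t|)^2\le2e^{4\theta^2/m-\theta b+4M}=2e^{-b^2m/32}.$$
Since $T$ is polynomial in $m$, the halted algorithm crosses the threshold with probability $o(1)$.

**Step 4: halting is rare.** Let $E_y$ be the halting event. By Step 3, the Cauchy–Schwarz inequality, and (10) with $\theta=0$, its planted probability is at most
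$$o(1)+\mathbb E_0\bigl[\mathbf 1_{E_y}\mathbb E_v\bar L_T(v)\bigr]\le o(1)+\sqrt{2\Pr\nolimits_0(E_y)}.$$
Under the null law, the original algorithm does not depend on $y$, and its $K$ block traces sum to at most $T$. The average of $\Pr_0(E_y)$ over $y$ is thus at most $T/(KT_0)\le c_1/c_0$. Taking $c_1=c_0/100$ completes the proof. ∎

### B.5 Proof for Theorem 4.5

We use priors on $f$, so it suffices to treat deterministic algorithms. They are extended arbitrarily to answers that violate Assumption 2.1. Regret is counted only on events where the assumption holds.

**The main term.** Put $p=\lceil\kappa\rceil$, and let $1/\varrho$ be a large integer, fixed below. Let $s$ be the largest power of two with
$$m=s/\varrho\le\min\{d/(p+4),\sqrt T\}.$$
Take $\sqrt a=\omega_1\varrho/10$ and $K=\lceil(T+1)/(c_1m^2)\rceil$. Then $Km^2\le CT$, and $K\le s^p$ for large $d$.

Form $4m+ps$ disjoint groups of $\lfloor d/(4m+ps)\rfloor$ coordinates each. After affine rescaling, the group averages give variables that range independently over
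$$\alpha_1^+,\alpha_1^-,\alpha_2^+,\alpha_2^-\in[0,1]^m,\qquad\chi_1,\dots,\chi_p\in[-s^{-1/2},s^{-1/2}]^s.$$
Define
$$u_i=\frac{\alpha_i^+-\alpha_i^-}{\sqrt s},\qquad\chi=\chi_1\otimes\cdots\otimes\chi_p,\qquad\Sigma=\frac1s\sum_{i,\pm}\|\alpha_i^\pm\|_1.$$
Products of normalized Hadamard vectors provide $K$ orthonormal values of $\chi$. We identify them with $e_1,\dots,e_K$. Set
$$f_\Theta(x)=\omega(x)\Bigl(\langle\Theta,u_1\otimes u_2\otimes\chi\rangle-\lambda\varrho^{-2}(\Sigma-2)^2\Bigr).$$

The maps $x\mapsto u_i$ and $x\mapsto\chi_j$ are linear with bounded operator norms. The function $\Sigma$ is affine on $\mathcal X$, with bounded constant term and gradient. Hence (1) gives $\|f_\Theta\|_{\mathcal H_k}\le C(\|\Theta\|_F+\lambda)$.

Let $w_0$ be the maximum of $|\langle G,v\otimes v'\otimes\chi\rangle|$ over $v,v'\in\mathcal V$ and all $\chi$. By multilinearity, at most $(2e/\varrho)^{2s}2^{ps}$ choices matter. With probability at least $0.9$,
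$$\|G\|_F\le2m\sqrt K,\qquad w_0\le C_0\sqrt{s\bigl(p+\ln(2e/\varrho)\bigr)}\le\omega_1\lambda/100.$$
Here $C_0$ is an absolute constant, and the last inequality fixes $\varrho$. On this event, $\|f_\Theta\|_{\mathcal H_k}\le C\sqrt T$.

Some point has $u_1\otimes u_2\otimes\chi=\phi$ and $\Sigma=2$. Therefore $\max f_\Theta\ge0.99\,\omega_1\lambda$.

To bound the other values, note that $\operatorname{conv}\mathcal V=\{u:\|u\|_\infty\le s^{-1/2},\ \|u\|_1\le s^{1/2}\}$.

- If $\Sigma\le3$, then $u_i\in3\operatorname{conv}\mathcal V$, so $G$ contributes at most $9w_0$.
- If $\Sigma>3$, then $u_i\in\varrho^{-1}\operatorname{conv}\mathcal V$, so the penalty exceeds the contribution of $G$.

An evaluation reveals one linear measurement of $\Theta$. Count the recommendation as one more query. By Lemma 4.4, with probability at least $3/4$, the spike contributes at most $\lambda\sqrt a/\varrho=\omega_1\lambda/10$ at all $T+1$ points.

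With probability at least $0.65$, all these points therefore have value at most $\omega_1\lambda/5$. After dividing $f_\Theta$ by $C\sqrt T$, each has regret at least
$$c\sqrt{m/T}\ge c'\min\{T^{-1/4},\sqrt{d/T}\}.$$
This gives the main terms for both regrets.

**The term $Q$.** The two functions $\pm\omega(x)\sum_jx_j/(\ell\sqrt d)$ have norm one and maximum at least $\omega_1/\ell$. The first $\min\{Q+1,T\}$ queries do not depend on the sign. Each has average regret at least $\omega_1/\ell$.

**The term $d$.** Take $f=\omega(x)\langle G,x\rangle/(2\ell\sqrt d)$ with $G\sim\mathcal N(0,I_d)$. With probability $1-o(1)$, its norm is at most one and its maximum is at least $\omega_1/(4\ell)$. Let $P_n$ project onto the span of the first $n$ queries. Then $\mathbb E|P_nG|^2\le n$, and these queries have value at most $|P_nG|/(2\ell\sqrt d)$. Taking $n=\lfloor cd\rfloor$ with small $c$ gives regret $\Omega(d)$.

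**One batch.** Only $T\le d^2$ remains. Let $m$ be the largest power of two not exceeding $d/3$. Rescale three disjoint groups of $m$ coordinates to $u,\chi_1,\chi_2\in[-m^{-1/2},m^{-1/2}]^m$. Take $K=\lceil C_1T/m\rceil$ orthonormal values $e_y$ of $\chi_1\otimes\chi_2$. Use
$$f_\Theta=\omega\,\langle G+\lambda'v\otimes e_y,\ u\otimes\chi_1\otimes\chi_2\rangle,$$
where $G$ is standard Gaussian on $\mathbb R^m\otimes\mathbb R^K$, and $v\in\{\pm m^{-1/2}\}^m$ and $y$ are uniform.

With probability at least $0.9$, the contribution of $G$ is everywhere at most $w_1=C_0\sqrt m$ in absolute value, and $\|G\|_F\le2\sqrt{Km}$. Put $\lambda'=8w_1/\omega_1$. On this event, the norm is $O(\sqrt{Km})$ and the maximum is at least $7w_1$. A recommendation with $|\langle\hat u,v\rangle|\le\omega_1/2$ has value at most $5w_1$.

The design is independent of $(v,y)$. The mutual information between $v$ and the data therefore satisfies $I\le\lambda'^2T/(2Km)$. For fixed $|u|\le1$, we have $\mathbb Ee^{m\langle u,v\rangle^2/4}\le\sqrt2$. The Donsker–Varadhan inequality gives
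$$\mathbb E\langle\hat u,v\rangle^2\le4(I+1)/m\le C/C_1+4/m.$$
For large $C_1$, the normalized instance thus has simple regret at least $c/\sqrt K\ge c'\sqrt{d/T}$ with probability at least $1/2$. ∎

### B.6 Proof for Proposition 3.1

Put $p=\lceil3\kappa\rceil+1$, and let $m$ be the largest power of two not exceeding $d/p$. Let $\Phi(x)$ be the tensor product of $p$ disjoint groups of $m$ coordinates, each multiplied by $\sqrt{d/m}$. Then $|\Phi|\le1$, and $\Phi$ takes $m^p$ orthonormal values $e_i$ at vertices of $\mathcal X$. By (1), $\omega\langle\Theta,\Phi\rangle$ has norm at most $C\|\Theta\|_F$.

*Part 1.* Answer every query with zero, and let $P$ project onto the span of the $\Phi(x_t)$. Since $T=o(m^p)$, some $e_i$ has $|Pe_i|^2\le1/2$. The function $\omega\langle(I-P)e_i,\Phi\rangle/C$ vanishes at all queries and has maximum at least $\omega_1/(2C)$.

*Part 2.* Take $f=k(\cdot,0)$. At iteration $t$, GP-BTS maximizes $\mu+h$ over a finite set that covers $\mathcal X$ within distance $\ell/t^2$. Here $|\mu|\le1$, and $h$ is the centered posterior GP.

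Let $P$ project onto the span of the values of $\Phi$ at the observed points. The canonical distance of $h$ between $x$ and $x'$ is the supremum of $g(x)-g(x')$ over unit-norm functions $g$ vanishing at those points. For vertices, it is therefore at least $c|(I-P)(\Phi(x)-\Phi(x'))|$.

The average of $|P\Phi|^2$ over vertices is at most $T/m^p$. Hence half of the vertices have $|P\Phi|\le0.1$. By Hoeffding's inequality and greedy selection, at least $e^{m/8}/4$ of these have pairwise $|\langle\Phi(x),\Phi(x')\rangle|\le1/2$. Their canonical distances are bounded below by a constant. For $t$ larger than a constant, this remains true after moving them to the finite set. Sudakov's inequality gives $\mathbb E\max h\ge c\sqrt d$.

On the other hand, the Sudakov–Fernique inequality gives $\mathbb E\max_{|x|\le\rho}h\le\rho\sqrt d/\ell$. Both maxima have variance at most one. For a small constant $\rho$ and large $d$, it follows that $|x_t|>\rho$ with probability at least $1/2$. Each such query has regret at least $1-e^{-\rho^2/2\ell^2}$.

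*Part 3.* Let $f_i=\omega\langle e_i,\Phi\rangle/C$, so that $\sum_if_i(x)^2\le C$. Averaged over $i$, the Kullback–Leibler divergence from the transcript law under $f=0$ to that under $f_i$ is at most $CTd^{2\kappa}/m^p=o(1)$. Under $f=0$, the average of $f_i(x_t)$ over $i$ is $O(m^{-p/2})$. Each $f_i$ has maximum at least $\omega_1/C$, so Pinsker's inequality gives average regret at least $cT$. ∎
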